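# The Least-Lag Input Filter for MPC-Based Quadrotor Tracking with Time-Varying Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical model predictive control (MPC) of a quadrotor, the sampled acceleration command is smoothed by a filter, and its bound is reduced so that the filtered signal respects a time-varying constraint. This paper asks how much of the constraint must be given up. We consider linear time-invariant filters with unit DC gain, unit peak gain, and second-derivative gain at most $\Gamma$, and find one of least lag for every sampling period $h$. For $\Gamma h^2\le8$ it is unique and pulse-width modulated. Next, let the constraint be known only to stay above $\Delta$ and to vary at rate at most $L$, and let $\Lambda$ be $L$ times the least lag time. For constraints of mean $\bar\Delta$, no causal, monotone, finite-memory reduction rule guarantees a mean command bound above $\max\{\Delta,\bar\Delta-\Lambda\}$. This value is attained when $\Lambda\le\Delta$, and a pure scale factor is strictly suboptimal unless $\bar\Delta=\Delta+\Lambda$. Finally, for positive drag, references with a thrust margin, and $\Lambda<\Delta$, the optimal design admits an MPC with uniform global asymptotic stability. If the constraint has a uniform mean, the same value is the disturbance threshold for bounded tracking errors.

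## I. Introduction

Quadrotor tracking controllers are often built from two loops. The outer loop selects an acceleration, and the inner loop steers the attitude to the orientation that produces it [2], [3], globally if hybrid feedback is used [4]. The feedforward torque contains the second derivative of the selected acceleration, so a sampled command has to be smoothed. Two first-order lags are used for this purpose in [1], [5], and in the saturated design [7].

The admissible acceleration varies with the reference. Since a filter remembers past commands, its output can violate a shrinking bound that every command respected. In [5], the command is confined to a constant bound, while in [6] the bound is recomputed in every period. Yang, Wang and Tayebi [1] impose the original bound on the command and insert a scale factor in the filter. They give a sufficient condition on this factor and observe that part of the constraint is left unused. This raises a question: how much must be left unused, and which filter loses the least?

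Related extremal problems have been studied without sampling. Cascaded moving averages are standard in trajectory smoothing [8], and smoothest averages for an $L_2$ gain are considered in [11]. The closest result is Stechkin's optimal formula for the second derivative on a half-line [9] (see also [10]). Its triangular kernel is the limiting shape as $h\to0$, and the leading constant in Theorem 2 below should be credited to it. To our knowledge, the sampled problem has not been treated.

In this paper, we solve the sampled problem for linear time-invariant filters with unit DC and peak gains. The optimal step response accelerates only in the first part of each sampling period and brakes only in the remainder (Theorem 1). We then bound the control authority of all causal, monotone, finite-memory rules for reducing the command bound, and attain this bound when $\Lambda\le\Delta$ (Theorem 3). Under the assumptions of [1], and for $\Lambda<\Delta$, the resulting cascade is uniformly globally asymptotically stable (UGAS), and its disturbance threshold is identified when the constraint has a uniform mean (Theorems 5 and 6).

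## II. Preliminaries

### A. Notations and Definitions

We write $s_+=\max\{s,0\}$, $\{s\}=s-\lfloor s\rfloor$, and $t_k=kh$, where $h>0$ is the sampling period.

A *filter* is described by its step response $F\in C^1(\mathbb R)$, where $\dot F$ is locally Lipschitz, $F(t)=0$ for $t\le0$, and $F(t)\to1$ as $t\to\infty$. Its pulse response is $\varphi(t)=F(t)-F(t-h)$. Under a zero-order hold, the commands $u_k$ produce the output

$$\mu(t_k+\theta)=\sum_{j\ge0}\varphi(\theta+jh)\,u_{k-j},\qquad 0\le\theta<h. \tag{1}$$

The weights in (1) sum to one. The filter is *averaging* if $\varphi\ge0$, which is equivalent to unit peak gain and implies $F\le1$. Its *snap gain* and its *lag*, counted in sampling periods, are

$$\Gamma(F)=\operatorname*{ess\,sup}_{0\le\theta<h}\sum_{j\ge0}|\ddot\varphi(\theta+jh)|,\qquad m(F)=\sup_{0\le\theta<h}\sum_{j\ge0}j\,\varphi(\theta+jh).$$

Thus $|\ddot\mu|\le\Gamma(F)\sup_k|u_k|$ almost everywhere. Since $\sum_{i>j}\varphi(\theta+ih)=1-F(\theta+jh)$, one has

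$$m(F)\ge\sum_{j\ge0}\big(1-F(jh)\big)\ge1. \tag{2}$$

The first inequality is an equality when $F$ is nondecreasing.

## III. Problem Formulation

Consider the model of [1], with a disturbance $\delta(t)$ added:

$$\dot p=v,\quad \dot v=ge_3-TRe_3-Dv+\delta,\quad \dot R=R\omega^\times,\quad I_b\dot\omega=-\omega\times I_b\omega+\tau. \tag{3}$$

Here $R\in\mathrm{SO}(3)$ is the attitude, $T\in[0,T_{\max}]$ is the normalized thrust, $\tau\in\mathbb R^3$ is the torque, and $D=\operatorname{diag}(d_1,d_2,d_3)\succ0$. For a reference $r(t)$ and a constant $\epsilon>0$, let $\nu_r=ge_3-D\dot r-\ddot r$ and

$$\mathcal B(t)=\tfrac1{\sqrt3}\min\{e_3^\top\nu_r-\epsilon,\ T_{\max}-\|\nu_r\|\}.$$

The following holds in the setting of [1].

**Assumption 1.** The first four derivatives of $r$ and the first two derivatives of the desired yaw angle are bounded. There are $\Delta,L>0$ such that $\mathcal B\ge\Delta$ and $\mathcal B$ is $L$-Lipschitz.

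Given a virtual input $\mu_d$, set $\nu=\nu_r-\mu_d$ and $T=\|\nu\|$. The desired attitude $R_d$ has third column $\nu/T$ and is completed from the yaw angle as in [1]. If each component of $\mu_d$ is at most $\mathcal B(t)$ in magnitude, then

$$\epsilon\le e_3^\top\nu\le T\le T_{\max}. \tag{4}$$

On this compact set, $R_d$ depends smoothly on $\nu$ and the yaw angle.

Each component of $\mu_d$ is generated by (1). In the linearization at hover, the desired tilt acceleration is the horizontal part of $\ddot\mu_d/g$, up to a rotation. The snap gain therefore measures the torque demand of the filter.

A *bound sequence* is a bounded sequence $(\Delta_k)_{k\in\mathbb Z}$ with

$$\Delta_k\ge\Delta,\qquad|\Delta_{k+1}-\Delta_k|\le Lh.$$

These are the two properties on which the scale factor of [1, Lemma 4] is based. The reference generates the bound sequence $\Delta_k=\inf_{[t_k,t_{k+1})}\mathcal B$, extended by $\Delta_0$ for $k<0$.

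A *rule* is a function $\chi:[\Delta,\infty)^{q+1}\to[0,\infty)$, for some $q\ge0$, that is nondecreasing in each argument. It sets the command bound

$$\bar u_k=\chi(\Delta_k,\dots,\Delta_{k-q}).$$

An averaging filter and a rule form a *safe pair* if, for every bound sequence, the inequalities $|u_k|\le\bar u_k$ for all $k$ imply $|\mu(t)|\le\Delta_k$ on every $[t_k,t_{k+1})$.

For $\bar\Delta>\Delta$, the *guaranteed authority* $\mathcal W(\bar\Delta)$ is the infimum of the mean of $\bar u_k$ over periodic bound sequences of mean at least $\bar\Delta$. An *affine rule* $\bar u_k=\sigma\Delta_k+\sigma_0$ has $\mathcal W(\bar\Delta)=\sigma\bar\Delta+\sigma_0$.

The constant bound of [5] is the rule $\bar u_k=\Delta$. After its two factors $\alpha$ are moved to the input, the design of [1] is

$$F(t)=1-(1+t/\gamma)e^{-t/\gamma},\qquad\bar u_k=\alpha^2\Delta_k. \tag{5}$$

**Problem 1 (Filter and constraint design).** Given $\Gamma>0$, maximize the guaranteed authority over safe pairs with $\Gamma(F)\le\Gamma$.

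**Problem 2 (Feedback design).** For the resulting pair, design an MPC that stabilizes the tracking errors and uses this authority in full.

## IV. Control System Design

### A. Safe Input Constraints

The first lemma shows that, for affine rules, safety depends on the filter only through its lag. We use the convention $0\cdot\infty=0$.

**Lemma 1.** *Let $F$ be an averaging filter with lag $m$, and let $\sigma\ge0$. If $(F,\chi)$ is safe and $\chi(z,\dots,z)\ge\sigma z+\sigma_0$ for all $z\ge\Delta$, then*

$$\sigma\le1,\qquad\sigma(\Delta+Lhm)+\sigma_0\le\Delta. \tag{6}$$

*Conversely, every affine rule satisfying (6) forms a safe pair with $F$.*

*Proof.* Fix $z\ge\Delta$ and $n\in\mathbb N$, and take $\Delta_k=z+Lh\min\{n,(-k)_+\}$. This sequence is nonincreasing, so monotonicity of $\chi$ gives $\bar u_k\ge\sigma\Delta_k+\sigma_0$. With $u_k=\bar u_k$, safety on $[0,h)$ yields

$$\sigma z+\sigma_0+\sigma Lh\sum_j\min\{j,n\}\,\varphi(\theta+jh)\le z .$$

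Let $n\to\infty$ and take the supremum over $\theta$. The choices $z\to\infty$ and $z=\Delta$ give (6).

Conversely, $\Delta_{k-j}\le\Delta_k+jLh$. Hence, on $[t_k,t_{k+1})$,

$$|\mu(t)|\le\sigma(\Delta_k+Lhm)+\sigma_0\le\Delta+\sigma(\Delta_k-\Delta)\le\Delta_k.\qquad\blacksquare$$

### B. The Least-Lag Filter

Let $m_*(\Gamma)$ be the infimum of the lag over averaging filters with $\Gamma(F)\le\Gamma$. We construct the minimizer in the normalized time $s=t/h$. For $c>1$, define

$$P(s)=b-cs+\sum_{j\ge0}(s-j)_+,\qquad s\ge0, \tag{7}$$

where $0<b<\bar b$, and $\bar b$ is the value of $b$ at which $\min P=0$. The function $P$ is convex and affine between integers, with $P(j)=b-cj+j(j+1)/2$. It has two zeros $0<s_1<s_2$. Define the switching function

$$G(\theta)=\sum_{j\ge0:\ \theta+j\le s_2}P(\theta+j),\qquad0\le\theta\le1 .$$

For a duty cycle $\rho\in[0,1]$, let $f\in C^1(\mathbb R)$ vanish for $s\le0$ and satisfy

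$$f''(s)=\begin{cases}+1,&0<s<s_1\ \text{ and }\ \{s\}<\rho,\\-1,&s_1<s<s_2\ \text{ and }\ \{s\}>\rho,\\0,&\text{otherwise.}\end{cases} \tag{8}$$

**Lemma 2.** *For each $c>3/2$ there are $b\in(0,\bar b)$ and $\rho\in(0,1)$ such that $G>0$ on $[0,\rho)$, $G<0$ on $(\rho,1]$, and $f'(s_2)=0$.*

*Proof.* See Appendix A. ∎

Denote the resulting function by $f_c$. For $c=3/2$, define $f_c$ by taking $b=1/4$, $\rho=s_1=1/2$ and $s_2=3/2$. In all cases $f_c$ is nondecreasing and equals a constant $A_c$ for $s\ge s_2$. In particular, $A_{3/2}=1/4$.

**Theorem 1.** *Let $0<\Gamma h^2\le8$ and $A=2/(\Gamma h^2)$. There is $c\ge3/2$ with $A_c=A$. For any such $c$,*

$$F_*(t)=f_c(t/h)/A$$

*is the unique filter of least lag among averaging filters with snap gain at most $\Gamma$. If $\Gamma h^2>8$, then $m_*(\Gamma)=1$, attained by $F_*(t)=4f_{3/2}(t/h)$.*

*Proof.* See Appendix B. ∎

**Remark 1.** At a given phase of the sampling period, $\ddot\mu$ combines only the values of $\ddot F$ at that phase. Acceleration and braking at the same phase must share the snap gain, whereas at different phases each can use all of it. This is the reason for the modulation in (8). Since $F_*$ settles in finite time, no rational transfer function is optimal when $\Gamma h^2\le8$. The filter is implemented by (1) with $\lceil s_2\rceil$ stored commands.

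The next result gives explicit filters that are nearly optimal.

**Theorem 2.** *For an integer $n\ge1$, let $f$ be given by (8) with $\rho=2/3$, $s_1=n$ and $s_2=3n$, and set $F_n(t)=f(t/h)/f(3n)$. Then*

$$\Gamma(F_n)=\frac{6}{n(3n+1)h^2},\qquad m(F_n)=\frac{(2n+1)(4n+1)}{2(3n+1)},$$

$$0\le m(F_n)-m_*(\Gamma(F_n))\le\frac{(n-1)^2}{16n(3n+1)}<\frac1{48}.$$

*In particular, $F_1$ is optimal. Moreover, as $\Gamma h^2\to0$,*

$$h\,m_*(\Gamma)=\sqrt{\frac{32}{9\Gamma}}+\frac h3+O\big(h^2\sqrt\Gamma\big). \tag{9}$$

*Proof.* See Appendix C. ∎

**Remark 2.** Stechkin's kernel is the triangle with knots proportional to $0,1,3$. With its knots on the sampling grid, it gives $h/2$ in place of $h/3$ in (9). For the two-lag filter (5), $\Gamma(F)(hm)^2\to8(1+e^{-2})$ as $h\to0$. In this limit it needs about $2.55$ times the optimal snap gain for the same lag.

### C. The Largest Guaranteed Authority

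**Theorem 3.** *Let $\Gamma>0$, $\bar\Delta>\Delta$ and $\Lambda=Lh\,m_*(\Gamma)$. Consider safe pairs with $\Gamma(F)\le\Gamma$.*

1. *Every such pair satisfies*
$$\mathcal W(\bar\Delta)\le\max\{\Delta,\ \bar\Delta-\Lambda\}. \tag{10}$$
2. *If $\bar\Delta\le\Delta+\Lambda$, the rule $\bar u_k=\Delta$ attains (10). If $\bar\Delta>\Delta+\Lambda$ and $\Lambda\le\Delta$, then $F_*$ with the rule $\bar u_k=\Delta_k-\Lambda$ attains (10). In the latter case, no other filter does so when $\Gamma h^2\le8$.*
3. *The largest $\sigma$ for which the rule $\bar u_k=\sigma\Delta_k$ belongs to such a pair is $\Delta/(\Delta+\Lambda)$. Unless $\bar\Delta=\Delta+\Lambda$, some strictly positive affine rule is safe with $F_*$ and has larger guaranteed authority than every such scale factor.*

*Proof.* Let $\psi$ be the convex envelope of $z\mapsto\chi(z,\dots,z)$ on $[\Delta,\infty)$. It is minimal at $\Delta$, hence nondecreasing, and it is continuous on $(\Delta,\infty)$.

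Fix $z'>\bar\Delta$ and write $z'=\lambda z_1+(1-\lambda)z_2$ with $z_1,z_2\ge\Delta$ and $\lambda\in[0,1]$. Consider a periodic bound sequence that stays at $z_1$ for $\lfloor\lambda n\rfloor$ steps and at $z_2$ for $\lfloor(1-\lambda)n\rfloor$ steps, with fixed ramps in between. As $n\to\infty$, its mean tends to $z'$, and the mean of $\bar u_k$ tends to

$$\lambda\chi(z_1,\dots,z_1)+(1-\lambda)\chi(z_2,\dots,z_2).$$

Taking the infimum over these decompositions gives $\mathcal W(\bar\Delta)\le\psi(z')$. Letting $z'\downarrow\bar\Delta$ gives $\mathcal W(\bar\Delta)\le\psi(\bar\Delta)$.

Let $\sigma z+\sigma_0$ be a supporting line of $\psi$ at $\bar\Delta$. Then $\sigma\ge0$, and Lemma 1 yields $\sigma\le1$ and

$$\mathcal W(\bar\Delta)\le\Delta+\sigma\big(\bar\Delta-\Delta-Lh\,m(F)\big)\le\max\{\Delta,\ \bar\Delta-Lh\,m(F)\}.$$

This proves item 1. Item 2 follows from the same estimate, the converse part of Lemma 1, and Theorem 1.

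The first claim in item 3 is (6) with $\sigma_0=0$. For the second, Lemma 1 shows that all the rules

$$\bar u_k=\Delta+\sigma(\Delta_k-\Delta-\Lambda),\qquad0<\sigma<\min\{1,\Delta/\Lambda\},$$

are safe with $F_*$. They are strictly positive, and the best scale factor corresponds to the interior point $\sigma=\Delta/(\Delta+\Lambda)$. Their authority is affine in $\sigma$ with slope $\bar\Delta-\Delta-\Lambda$, so it can be increased unless this slope vanishes. ∎

**Remark 3.** By (2), $\Lambda\ge Lh$. If $\bar\Delta-\Delta\le Lh$, no safe pair improves on the guaranteed authority of the constant bound of [5], whatever its snap gain. Theorem 3 makes no claim about filters that are nonlinear or not averaging. Nor does it cover rules that are not monotone, use future bounds, or exploit a known upper limit on $\Delta_k$.

### D. MPC-Based Feedback for the Outer Loop

From now on, $F$ is an averaging filter with finite snap gain and $F(t)=1$ for $t\ge Kh$, where $K$ is an integer. The rule is affine, satisfies (6), and has $u_{\min}:=\sigma\Delta+\sigma_0>0$. This includes $F_*$ with either optimal rule of Theorem 3 when $\Lambda<\Delta$.

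Let $\tilde p=p-r$ and $\tilde v=v-\dot r$. Along one axis, with the index omitted,

$$\dot{\tilde p}=\tilde v,\qquad\dot{\tilde v}=-d\tilde v+\mu+w,$$

where $w$ is the corresponding component of $T(R_d-R)e_3+\delta$. Following Artstein's reduction [12], and writing $u(t)$ for the held command, define

$$\zeta(t)=\tilde v+d\tilde p+\int_0^{Kh}(1-F(s))\,u(t-s)\,ds .$$

Differentiation gives

$$\dot\zeta=u+w. \tag{11}$$

Let $\xi_k=(\tilde v(t_k),u_{k-1},\dots,u_{k-K})$ and $x_k=(\xi_k,\zeta(t_k))$. Since $d>0$, the state $x_k$ is an invertible linear function of the tracking errors and the stored commands. For $w=0$,

$$\xi_{k+1}=\hat A\xi_k+\hat Bu_k,\qquad\zeta_{k+1}=\zeta_k+hu_k, \tag{12}$$

where $\hat A$ has eigenvalues $e^{-dh}$ and $0$. Let $W\succ0$ solve $\hat A^\top W\hat A-W=-2I$, and choose

$$\kappa=\hat B^\top W\hat B+\|\hat A^\top W\hat B\|^2,\qquad\Theta\ge\frac{1+\kappa}{h^2}+\max\Big\{1,\frac2{hu_{\min}}\Big\}.$$

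We use the cost structure of [1], with the Huber function $\Psi(\zeta)=\zeta^2$ for $|\zeta|\le1$ and $\Psi(\zeta)=2|\zeta|-1$ otherwise:

$$l(x,u)=\|\xi\|^2+\Psi(\zeta)+u^2,\qquad V_f(x)=\xi^\top W\xi+\Theta\zeta^2 .$$

For any horizon $N\ge1$, the MPC solves the convex problem

$$V_k(x_k)=\min_{|u_{i|k}|\le\bar u_{k+i}}\ \sum_{i=0}^{N-1}l(x_{i|k},u_{i|k})+V_f(x_{N|k}) \tag{13}$$

subject to (12) and $x_{0|k}=x_k$. It applies $u_k=u^*_{0|k}$.

**Lemma 3.** *Let $Y_k=\sqrt{V_k(x_k)}$. There are constants $c_1,c_2,c_4>0$ and $c_3\in(0,1]$, independent of $k$, such that $c_1\|x_k\|\le Y_k\le c_2\|x_k\|$, $|u_k|\le Y_k$, and*

$$Y_{k+1}\le Y_k-c_3\min\{1,Y_k\}+c_4\int_{t_k}^{t_{k+1}}|w|\,dt. \tag{14}$$

*Proof.* See Appendix D. ∎

### E. Hybrid Feedback for the Inner Loop

The torque is generated by the hybrid controller of [4], with parameters chosen as in [1]. Let $e_{in}$ denote the distance of its attitude error, hybrid variable and angular velocity error from $(I_3,0,0)$.

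**Theorem 4 ([4, Proposition 1], restated in [1, Theorem 4]).** *Fix bounds on $\omega_d$ and $\dot\omega_d$, and a compact set of initial errors. Then solutions have finitely many jumps, and there are $C,\lambda>0$ such that $e_{in}(t)\le Ce^{-\lambda(t-t')}e_{in}(t')$ for all $t\ge t'$, where $t'$ is the initial time.*

## V. Stability of the Overall Cascaded System

The system is started at a sampling instant $t_{k_0}$, with stored commands satisfying $|u_j|\le\bar u_j$, for instance zero. The error state consists of $\tilde p$, $\tilde v$, the stored commands and $e_{in}$. Here UGAS means stability, together with boundedness and attractivity that are uniform on every compact set of such initial errors, all uniformly in $k_0$.

**Theorem 5.** *Let Assumption 1 hold, and consider (3) with the controller of Sections IV-D and IV-E. Then (4) holds at all times. If $\delta=0$, the zero error state is UGAS.*

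*Proof.* Problem (13) is always feasible, and Lemma 1 gives (4). The commands are bounded and the sum (1) is finite. Hence $\mu_d$, $\dot\mu_d$, $\ddot\mu_d$, and therefore $\omega_d$, $\dot\omega_d$, have bounds independent of the initial errors.

Fix a compact set of initial errors. By Theorem 4,

$$|w(t)|\le C_1e^{-\lambda(t-t_{k_0})}e_{in}(t_{k_0}).$$

Summing (14) gives $Y_k\le Y_{k_0}+C_2e_{in}(t_{k_0})$. This proves uniform stability and boundedness at the sampling instants.

Let $\varepsilon\in(0,1)$. After a time depending only on $\varepsilon$ and the compact set, the last term in (14) is at most $c_3\varepsilon/2$. From then on, $Y_k$ decreases by at least $c_3\varepsilon/2$ per step while $Y_k\ge\varepsilon$, and the set $\{Y_k\le\varepsilon\}$ is invariant. This proves uniform attractivity.

Between samples, the errors along each axis are bounded by a constant times $\|x_k\|+|u_k|+\int_{t_k}^{t_{k+1}}|w|\,dt$. Lemma 3 then extends the conclusions to continuous time. ∎

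The next result shows that the authority is the disturbance threshold of the closed loop.

**Theorem 6.** *In the setting of Theorem 5, suppose that $\frac1n\sum_{j=k}^{k+n-1}\Delta_j\to\bar\Delta$ uniformly in $k\ge0$. Let $\mathcal W=\sigma\bar\Delta+\sigma_0$.*

1. *If $\delta$ is measurable and $\sup_t|\delta_i(t)|<\mathcal W$ for $i=1,2,3$, the tracking errors are bounded.*
2. *If $\delta$ is constant and $|\delta_i|>\mathcal W$ for some $i$, the position error is unbounded. This remains true if the MPC is replaced by any commands with $|u_k|\le\bar u_k$.*

*Proof.* Theorem 4 applies regardless of $\delta$, so $w-\delta_i$ decays exponentially. The commands and $w$ are bounded, and hence so is $\xi_k$. It follows that $\tilde p$ is bounded if and only if $\zeta$ is. Item 2 now follows by integrating (11).

For item 1, note that $|\Psi'|\le2$. The derivative of the cost in (13) with respect to $u_{0|k}$ is therefore $2\Theta h\zeta_k+O(1)$, uniformly in $k$ and over the feasible set. Hence there is $Z$ such that

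$$|\zeta_k|\ge Z\quad\Longrightarrow\quad u_k=-\bar u_k\operatorname{sgn}\zeta_k .$$

Choose $n$ and $k_1$ such that every $n$-step mean of $\bar u_k$ exceeds $\sup_{t\ge t_{k_1}}|w(t)|$. Let $C_3$ bound $|\zeta_{k+1}-\zeta_k|$. If $k\ge k_1$ and $|\zeta_k|>Z+nC_3$, the next $n$ commands are saturated with the same sign, and (11) gives $|\zeta_{k+n}|<|\zeta_k|$. Thus $\zeta$ is bounded. ∎

## VI. Numerical Results

The values below are evaluations of the preceding formulas, not simulations. Take $h=0.05$ s, $Lh/\Delta=1/4$ and $\bar\Delta=2\Delta$. For comparison, the reference simulated in [1] has $Lh/\Delta\approx0.21$ when drag and $\epsilon$ are neglected.

| Filter | Snap gain (s⁻²) | Lag | Largest scale factor | Its authority$/\Delta$ | Best authority$/\Delta$ |
|---|---|---|---|---|---|
| (5), $\gamma=0.18$ s | 70 | 7.70 | 0.342 | 0.68 | 1 |
| $F_5$ | 30 | 7.22 | 0.357 | 0.71 | 1 |
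| $F_2$ | 171 | 3.21 | 0.554 | 1.11 | 1.20 |
| $F_1$ | 600 | 1.875 | 0.681 | 1.36 | 1.53 |
| $F_*$, $\Gamma h^2=8$ | 3200 | 1 | 0.800 | 1.60 | 1.75 |

The first row uses the tuning $\gamma=0.9\Delta/L$ of [1]. For it, the sufficient condition of [1, Lemma 4] allows only $\alpha^2\approx0.031$, about one eleventh of the exact limit. The filter $F_5$ has a smaller lag with less than half the snap gain. In every row, the best rule exceeds the best scale factor.

## VII. Conclusions

We found the averaging filter of least lag for every sampling period and snap gain. Its lag bounds the authority that any causal, monotone, finite-memory rule can guarantee, and the bound is attained when $\Lambda\le\Delta$. The optimal rule is then either constant or a fixed offset from the current constraint. For $\Lambda<\Delta$ and under Assumption 1, this design is compatible with global MPC tracking. The optimal authority when $\Lambda>\Delta$ and $\bar\Delta>\Delta+\Lambda$, and the benefit of previewing the constraint, remain open.

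## Appendix

### A. Proof of Lemma 2

Fix $c>3/2$ and let $K=\lceil s_2\rceil$. The minimum of $P$ is negative and is attained at a positive integer. Hence $K\ge2$, $P(K-1)<0\le P(K)$, and

$$G(\theta)=\sum_{j=0}^{K-2}P(\theta+j)+\min\{0,P(\theta+K-1)\}. \tag{15}$$

Thus $G$ is concave in $\theta$. It is jointly continuous in $(\theta,b)$, because a term enters or leaves the sum only when it vanishes.

For small $b$, one has $G(0)\le P(0)+P(1)=2b+1-c<0$. As $b\uparrow\bar b$, the negative terms of $G$ tend to zero, while

$$P(\theta)\ge(c-1)(1-\theta)-(\bar b-b).$$

So $G(\theta)$ is eventually positive for each $\theta<1$.

Let $b_0$ be the largest $b$ with $G(0)=0$. For $b\in(b_0,\bar b)$ we have $G(0)>0$. By concavity, there is $\rho(b)\in(0,1]$ with $G>0$ on $[0,\rho)$ and $G<0$ on $(\rho,1]$. These strict signs make $\rho$ continuous in $b$. Therefore $I(b)=\int f''=f'(s_2)$, with $f$ given by (8), is continuous.

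As $b\uparrow\bar b$, we have $\rho\to1$ and $\liminf s_1\ge1$, so $I>0$. It remains to show that $I<0$ near $b_0$. We distinguish two cases at $b=b_0$.

*Case 1: $P(K)<P(0)$.* By (15) and $G(0)=0$,

$$G(\theta)\le\sum_{j=0}^{K-1}P(\theta+j)=\theta\,(P(K)-P(0))<0\qquad(\theta>0).$$

Hence $\rho\to0$ and $I\to-(s_2-s_1)<0$ as $b\downarrow b_0$.

*Case 2: $P(K)\ge P(0)$.* This means $c\le(K+1)/2$, so $K\ge3$ and

$$P(K-1)-P(1)=(K-2)\big(\tfrac{K+1}2-c\big)\ge0 .$$

Put $\eta=-P(K-1)>0$. By convexity, $P(j)\le-\eta$ for $1\le j\le K-1$. Then $G(0)=0$ gives $P(0)\ge(K-1)\eta$, and (15) yields

$$G(\theta)\le\eta+\theta\,(P(K-1)-P(0))\le\eta(1-K\theta).$$

For $b$ slightly above $b_0$, it follows that $\rho<1/2$, $s_1<1$ and $s_2>2$. Hence $I\le\rho-(1-\rho)<0$.

Thus $I$ has a zero in $(b_0,\bar b)$. At this zero $\rho<1$, since $\rho=1$ would give $I=s_1>0$. ∎

### B. Proof of Theorem 1

*Step 1: a convex relaxation.* Let $\mathcal C$ be the set of pairs $(f,A)$ with the following properties. The function $f\in C^1(\mathbb R)$ has a Lipschitz derivative, $f=0$ on $(-\infty,0]$, $S:=A-f\ge0$, $M:=\sum_{j\ge0}S(j)<\infty$, and

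$$|f''(s+i)-f''(s)|\le1\quad\text{for a.e. }s\text{ and all }i\in\mathbb Z. \tag{16}$$

Let $F$ be an averaging filter with finite lag and $\Gamma(F)\le\Gamma$. Put $A=2/(\Gamma h^2)$ and $f(s)=AF(hs)$. For a.e. $\theta\in(0,1)$, the sequence $f''(\theta+j)$, $j\ge-1$, starts at zero and has total variation at most $2$. It therefore converges boundedly. Its limit is zero a.e., because $f(\cdot+j)\to A$ uniformly on $[0,1]$.

A sequence that starts and ends at zero has variation at least twice its oscillation, which gives (16). So $(f,A)\in\mathcal C$, and (2) gives

$$m(F)\ge M/A. \tag{17}$$

*Step 2: a dual bound.* Take any $P$ as in (7), and let $K=\lceil s_2\rceil$. The left slope of $P$ at $s_2$ is $K-c>0$. Comparing slopes shows that, on $[0,s_2]$,

$$P(s)=\sum_{j=1}^{K-1}(j-s)_+-(K-c)(s_2-s)_+ .$$

Since $\int(t-s)_+f''(s)\,ds=f(t)$, every $(f,A)\in\mathcal C$ satisfies

$$cA-M=\int_0^{s_2}Pf''\,ds-(K-c)S(s_2)-\sum_{j\ge K}S(j). \tag{18}$$

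Write $G=G^+-G^-$, where $G^+$ is the sum of the positive terms of $G$ and $-G^-$ is the sum of its negative terms. Put $\kappa_\pm(\theta)=\sup_{j\ge-1}\big(\pm f''(\theta+j)\big)$. Then $\kappa_\pm\ge0$, and $\kappa_++\kappa_-\le1$ by (16). Consequently,

$$cA-M\le\int_0^1(\kappa_+G^++\kappa_-G^-)\,d\theta\le H:=\int_0^1\max\{G^+,G^-\}\,d\theta. \tag{19}$$

*Step 3: the equality case.* Let $c\ge3/2$, and use the $P$ that defines $f_c$. The pair $(f_c,A_c)$ belongs to $\mathcal C$ and gives equality in (19). We show that no other pair does.

Equality forces $S(s_2)=0$ and $S(j)=0$ for $j\ge K$. Since $S\ge0$, the derivative $f'$ also vanishes at these points. Equality further forces, almost everywhere,

$$f''(s)=\kappa_+(\{s\})\ \text{ on }(0,s_1),\qquad f''(s)=-\kappa_-(\{s\})\ \text{ on }(s_1,s_2).$$

For $c>3/2$, the strict signs of $G$ give $(\kappa_+,\kappa_-)=(1,0)$ for $\theta<\rho$ and $(0,1)$ for $\theta>\rho$.

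For $c=3/2$, one has $G=0$ on $[0,1/2]$ and $G<0$ on $(1/2,1]$, so $(\kappa_+,\kappa_-)=(0,1)$ for $\theta>1/2$. The condition $f'(3/2)=0$ then reads $\int_0^{1/2}(\kappa_+-\kappa_-)\,d\theta=1/2$. This gives $(\kappa_+,\kappa_-)=(1,0)$ for $\theta<1/2$.

In both cases, $f=f_c$ on $[0,s_2]$ and $A=f(s_2)=A_c$. Between consecutive points of $\{s_2,K,K+1,\dots\}$, the function $f''$ is first nonnegative and then nonpositive, and $f'$ vanishes at both ends. So $f'\ge0$ there. Both end values of $f$ equal $A$, and hence $f=A$ on $[s_2,\infty)$.

Thus $(f_c,A_c)$ is the unique maximizer of $cA-M$ on $\mathcal C$.

*Step 4: every $A\ge1/4$ occurs.* Let $M_*(A)$ be the infimum of $M$ on $\mathcal C$ for fixed $A$. It is finite, as one sees by taking $f''=1/2$ and then $f''=-1/2$ on two intervals of equal length. It is convex, because $\mathcal C$ is convex and $M$ is linear.

The infimum is attained. Indeed, (16) implies $|f''|\le1$, so a minimizing sequence has a subsequence converging locally in $C^1$, with $f''$ converging weak-$*$. The limit satisfies (16) and $f\le A$, and Fatou's lemma applies to $M$.

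By Step 3, $3/2$ is a subgradient of $M_*$ at $1/4$. Each $A\ge1/4$ therefore has a subgradient $c\ge3/2$. A minimizer for this $A$ maximizes $cA-M$ on $\mathcal C$, so $A=A_c$. Conversely, whenever $A_c=A$, Step 3 shows that $f_c$ is the only minimizer.

*Step 5: return to filters.* The function $F_*$ is nondecreasing, so it is averaging and gives equality in (17). At almost every phase, the nonzero terms of $f_c''(\theta+j)$ form at most one block, of constant value $1$ or $-1$. Hence $\Gamma(F_*)=2/(Ah^2)=\Gamma$. Optimality and uniqueness follow from (17) and Step 4.

Finally, $4f_{3/2}(t/h)$ has snap gain $8/h^2$ and lag $1$, which is minimal by (2). ∎

### C. Proof of Theorem 2

Integrating (8) gives

$$f(j)-f(j-1)=\begin{cases}(6j-2)/9,&1\le j\le n,\\(6(3n-j)+5)/18,&n<j\le3n.\end{cases}$$

Summing these increments with weights $1$ and $j$ gives the values of $A$ and $M$:

$$A^{(n)}=\frac{n(3n+1)}3,\qquad M^{(n)}=\frac{n(2n+1)(4n+1)}6 .$$

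The formulas for $\Gamma(F_n)$ and $m(F_n)$ follow as in Step 5.

For the lower bounds, take an integer $K\ge2$ and $0<y<K-1$. Set $b=yK/2$ and $c=(y+K+1)/2$. Then $P(j)=\frac12(j-y)(j-K)$, $s_2=K$, and

$$G(\theta)=\frac{K(K+1)(3y-K+1)}{12}-\frac{yK}2\,\theta. \tag{20}$$

First take $y=n$ and $K=3n$. The zero of $G$ is $\rho'=(3n+1)/(6n)\le2/3$. By (18),

$$H-\big(cA^{(n)}-M^{(n)}\big)=\int_{\rho'}^{2/3}|G|\,d\theta=\frac{(n-1)^2}{48}.$$

With (19), this gives $M_*(A^{(n)})\ge M^{(n)}-(n-1)^2/48$. Division by $A^{(n)}$ gives the stated estimate.

Next take $y=K/3+1/9$, so that $c=2y+1/3$. The function $P$ lies above the parabola it interpolates. Using this and (20),

$$H=\int_0^1G^-+\int_0^1\max\{G,0\}\le\frac{(K-y)^3}{12}+\frac{K(K+1)^2}{81y}\le\frac23y^3+\frac y6 .$$

Let $\Phi(A)=\frac43A^{3/2}+\frac13A$. Then (19) gives

$$M_*(A)\ge\Phi(A)-\tfrac23(\sqrt A-y)^2(2\sqrt A+y)-\tfrac y6 .$$

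For large $A$, choose $K$ so that $|\sqrt A-y|\le1/3$. This yields $M_*(A)\ge\Phi(A)-O(\sqrt A)$.

For the reverse inequality, note that $M^{(n)}=\Phi(A^{(n)})+O(n)$. The interval $[A^{(n)},A^{(n+1)}]$ has length $O(n)$, and $\Phi''=O(1/n)$ on it. The chord of $\Phi$ therefore exceeds $\Phi$ by $O(n)$. Convexity of $M_*$ gives $M_*(A)\le\Phi(A)+O(\sqrt A)$.

Since $m_*=M_*(A)/A$ with $A=2/(\Gamma h^2)$, this proves (9). ∎

### D. Proof of Lemma 3

The choice of $W$ and Young's inequality give

$$(\hat A\xi+\hat Bu)^\top W(\hat A\xi+\hat Bu)-\xi^\top W\xi\le-\|\xi\|^2+\kappa u^2 .$$

The input $u=-\operatorname{sgn}(\zeta)\min\{u_{\min},|\zeta|/h\}$ is feasible at every step. It satisfies

$$(\zeta+hu)^2-\zeta^2\le-h|u\zeta|,\qquad u^2\le|u\zeta|/h,\qquad\Psi(\zeta)\le\max\{h,2/u_{\min}\}\,|u\zeta| .$$

By the choice of $\Theta$, its successor $x^+$ under (12) satisfies $V_f(x^+)-V_f(x)\le-l(x,u)$.

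Using this input over the whole horizon gives $V_k\le V_f$. Appending it to the shifted optimal sequence, as usual [13], gives

$$V_{k+1}(x_{1|k}^*)\le V_k(x_k)-\|\xi_k\|^2-\Psi(\zeta_k). \tag{21}$$

The form of the cost gives $\|\xi_k\|\le Y_k$, $|u_k|\le Y_k$, and

$$|\zeta_k|\le|\zeta^*_{N|k}|+h\sum_i|u^*_{i|k}|\le\big(\Theta^{-1/2}+h\sqrt N\big)Y_k .$$

This proves the two-sided bound on $Y_k$. Since $\Psi(\zeta)\ge\min\{|\zeta|,\zeta^2\}$, the decrease in (21) is at least $2c_3\min\{Y_k,Y_k^2\}$ for some $c_3\in(0,1]$. Hence

$$\sqrt{V_{k+1}(x^*_{1|k})}\le Y_k-c_3\min\{1,Y_k\}.$$

The function $\sqrt\Psi$ is $1$-Lipschitz. The square root of the cost in (13) is therefore the Euclidean norm of a vector that is Lipschitz in the initial state, uniformly in the inputs. The feasible set does not depend on the state, so $\sqrt{V_k}$ is globally Lipschitz, uniformly in $k$. Finally, $\|x_{k+1}-x^*_{1|k}\|\le\sqrt2\int_{t_k}^{t_{k+1}}|w|\,dt$, and (14) follows. ∎
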